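# Dimension-Free Competitive Ratios from Noisy Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive ratios in smoothed online convex optimization grow polynomially with the dimension $n$, even with a finite window of perfect predictions. We show that the colored noise prediction model of Chen, Agarwal, Wierman, Barman and Andrew removes this barrier. For least-squares tracking with a norm switching cost, we give an algorithm whose expected cost is at most the unavoidable one-step prediction loss plus $c$ times the expected offline optimum. Here $c$ is a universal constant for the Euclidean norm, $O(\log n/\log\log n)$ for online LASSO, and $O(\log^2 n)$ for every norm. The bounds are uniform over the horizon, the cost matrix, the switching weight, the adversarial forecast, the error correlations and the noise law. If the independent noise terms may have different covariances, the ratio is again $\Omega(\sqrt n)$. Finally, we prove that a normed space admits a dimension-free ratio if and only if it is K-convex.

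## 1. Introduction

Predictions are usually valued for reducing an additive loss in online optimization. This paper shows that a realistic model of their errors also improves the best possible competitive ratio, at least exponentially.

**Smoothed online optimization.** In each round a learner picks a point of $\mathbb R^n$, pays a convex cost there, and pays for the distance moved. We study the tracking problem of Chen et al. [1], in which the convex cost is a squared distance to a moving target. With one-norm movement this is online LASSO.

**The curse of dimensionality.** Applications such as geographical load balancing [4] are high-dimensional, and worst-case ratios are polynomial in $n$. Known ways around this restrict the shape of the costs or square the switching cost. They do not cover online LASSO with a general matrix.

**Noisy predictions.** In the model of [1], an adversary fixes an initial forecast, and the target deviates from it by filtered i.i.d. noise. Averaging Fixed Horizon Control (AFHC) then has a ratio bounded in the horizon whenever the optimal cost grows linearly. That bound depends on the matrix, the switching weight, the filter and the dimension. The authors asked whether AFHC can be outperformed, and proposed extending the model to heterogeneous noise.

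**Contributions of this paper.** First, *we give an algorithm whose competitive ratio is bounded in terms of the switching norm alone* (Theorem 2). The ratio is constant for the Euclidean norm and polylogarithmic in $n$ for every norm. The noise only needs finite variance. AFHC has no such bound even for $n=2$, whatever its window (Example 1).

Second, *we show that identical distribution of the noise terms is essential*. With heterogeneous Gaussian noise, every algorithm has ratio $\Omega(\sqrt n)$ on some instance (Theorem 1).

Third, *we determine exactly which norms admit a dimension-free ratio* (Theorem 7). For $\ell_p$ the condition is $1<p<\infty$. In particular, some growth with $n$ is unavoidable for online LASSO.

## 2. Online Tracking with Switching Costs

### 2.1 Problem Formulation

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, a weight $\beta>0$ and, as in [1], a matrix $K\in\mathbb R^{m\times n}$ of full column rank. With $x_0=0$, the cost of a path $x$ against targets $y$ is
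$$\mathrm{cost}(x;y)=\sum_{t=1}^T \Big(\tfrac12\|y_t-Kx_t\|_2^2+\beta\|x_t-x_{t-1}\|\Big).\tag{1}$$
The offline optimum $OPT(y)=\min_x\mathrm{cost}(x;y)$ is convex in $y$. Throughout, $C$ denotes universal constants.

### 2.2 Background

For arbitrary convex costs, Argue et al. [7] and Sellke [8] obtained ratio $O(n)$. Lower bounds of order $\sqrt n$ appear in [5, 6], and Christianson [9] recently proved a linear lower bound in every norm. Dimension-free ratios are known for well-conditioned costs [10], polyhedral costs [11] and squared switching costs [12]. Each depends on a parameter of the costs, and [10] shows that dependence on the condition number is necessary in the worst case.

In the colored noise model, the analyses of AFHC [1], Committed Horizon Control [2] and gradient methods [3] bound the additive gap to the optimum in terms of the problem parameters. Bhuyan et al. [13] treat stochastic targets with quadratic switching costs. We know of no earlier ratio that is subpolynomial in $n$ uniformly over the horizon and the instances of (1).

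## 3. Modeling Prediction Error

### 3.1 The Colored Noise Model

Following [1], the targets are
$$y_t=\hat y_t+\xi_t,\qquad \xi_t=\sum_{s=1}^t f(t-s)e_s.\tag{2}$$
The forecast $\hat y$ and the matrices $f(k)\in\mathbb R^{m\times d}$ are arbitrary, with $f(k)=0$ for $k<0$. The noise terms $e_s$ are i.i.d. copies of a centered, square-integrable vector $e$.

An online algorithm knows $T,K,\beta,\hat y,f$ and the law of $e$. It chooses $x_t$ after seeing $e_1,\dots,e_{t-1}$. The prediction at time $\tau$ is $y_{t|\tau}=\mathbb E[y_t\mid e_1,\dots,e_\tau]$.

The model of [1] has $f(0)=I$. We allow any $f(0)$, so that $f(0)=0$ covers the usual chasing protocol, in which $y_t$ is seen before $x_t$ is chosen.

### 3.2 Performance Metrics

Every online algorithm pays at least $\alpha=\frac12\mathbb E\|f(0)e\|_2^2$ per round in expectation. Since $OPT$ can tend to zero with $\beta$, a uniform guarantee must allow for this loss.

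**Definition 1.** An algorithm is *$c$-competitive* on an instance if
$$\mathbb E\,\mathrm{cost}(ALG)\le \alpha T+c\,\mathbb E\,OPT(y).$$
For a normed space $E=(\mathbb R^n,\|\cdot\|)$, let $\mathrm{CR}(E)$ be the infimum of those $c$ for which every instance admits a $c$-competitive online algorithm.

Independence, known distributions and lookahead do not by themselves give a small ratio. The following is proved in Appendix A.

**Theorem 1.** *Let $n$ be a power of two, let $w\ge0$, and let the norm be $\ell_1$ or $\ell_2$. Allow the $e_s$ in (2) to be independent centered Gaussians with different known covariances. There is an instance with $\alpha=0$, in which $y_t,\dots,y_{t+w}$ are known when $x_t$ is chosen, on which every online algorithm has ratio at least $\sqrt n/4$.*

## 4. Reflected Feedback Control

AFHC with window $w+1$ averages $w+1$ staggered controllers. Each optimizes against the current predictions and commits for $w+1$ rounds. A single window cannot serve directions that move on different time scales.

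**Example 1.** Use the one-norm with $\beta=1$, $K=\mathrm{diag}(T,1)$ and $T\ge 4$. Let $y_t=(e_{t-1},\frac12)$, where $e_0=0$ and the other $e_s$ are random signs. Then $\alpha=0$, and exact tracking shows $OPT\le5/2$.

If $w=0$, AFHC never moves its second coordinate and pays at least $T/8$. If $w\ge1$, only one controller has used $e_{t-1}$ in round $t\ge2$. By first-order optimality, its value of $(Kx_t)_1$ is within $2/T$ of $e_{t-1}$. The average therefore satisfies $\mathbb E[e_{t-1}(Kx_t)_1]\le\frac12+\frac1T$, so its mean squared error is at least $(\frac12-\frac1T)^2$. The ratio is $\Omega(T)$ for every $w$.

Our algorithm starts from the best time-invariant response to one noise term, with anticipation allowed. It then makes that response causal by the method of images: movement that would have prepared for a noise term is carried out afterwards, in reverse order.

**Algorithm 1 (Reflected Feedback Control, RFC).** Let $L=\lceil T/2\rceil$ and $I=\{2-L,\dots,L-1\}$. Let $e'_k$ be independent copies of $e$.

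1. Over centered square-integrable maps $h_k:\mathbb R^d\to\mathbb R^n$, $|k|<L$, minimize
$$\frac12\sum_{|k|<L}\mathbb E\|f(k)e-Kh_k(e)\|_2^2+\beta\,\mathbb E\Big\|\sum_{k\in I}(h_k-h_{k-1})(e'_k)\Big\|.\tag{3}$$
2. At each of the times $\tau=0$ and $\tau=L$, compute a path $p^\tau$ minimizing $\mathrm{cost}(\,\cdot\,;y_{\cdot|\tau})$ over the whole horizon.
3. For $\tau<t\le\min(\tau+L,T)$, play
$$x_t=p^\tau_t+\sum_{k=1}^{t-\tau-1}(h_k-h_{-k})(e_{t-k}).$$

The objective (3) is continuous and strongly convex, so it has a minimizer. *Linear RFC* restricts the $h_k$ to linear maps. For Gaussian noise and the one-norm, (3) is then a second-order cone program of polynomial size. Unlike AFHC, RFC uses the noise law and forecasts for the whole horizon.

## 5. Average-case Analysis

The norm enters through one quantity, based on Hájek's projection [14] onto sums of functions of single variables. Let $\|\cdot\|_*$ be the dual norm, and define
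$$\kappa=\sup\ \mathbb E\Big\|\sum_k\big(\mathbb E[\zeta\mid X_k]-\mathbb E\zeta\big)\Big\|_*.$$
The supremum is over finite families of independent random vectors $X_k$ and functions $\zeta$ of them with $\|\zeta\|_*\le1$. We have $\kappa\ge1$, and isometric spaces have the same $\kappa$.

**Theorem 2.** *RFC is $C\kappa$-competitive on every instance of (1) and (2). In particular, its ratio is*

1. *$O(1)$ for the Euclidean norm;*
2. *$O(\log n/\log\log n)$ for the one-norm;*
3. *$O(\log^2 n)$ for every norm.*

*For Gaussian noise and the one-norm, linear RFC is $O(\sqrt{\log n})$-competitive. All implied constants are universal.*

The expected costs of RFC and AFHC are determined at time zero. Running the cheaper of the two therefore combines Theorem 2 with the regret guarantee of [1].

### Proof of Theorem 2

The three special cases follow from an estimate proved in Appendix B.

**Lemma 3.** *We have $\kappa=1$ for the Euclidean norm, $\kappa=O(\log n/\log\log n)$ for the one-norm, and $\kappa=O(\log^2 n)$ for every norm.*

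We first normalize. The component of $y_t$ orthogonal to the range of $K$ adds the same cost to every path, and deleting it does not increase $\alpha$. So we may replace $y_t$ by $K^\dagger y_t$ and give $\mathbb R^n$ the inner product $\langle a,b\rangle=(Ka)^\top Kb$, with norm $|\cdot|$. We absorb $\beta$ into $\|\cdot\|$ and take duals in this inner product. This leaves $\kappa$ unchanged and reduces to $K=I$, $\beta=1$.

Let $h$ minimize (3), and put
$$F_k(e)=f(k)e,\qquad r_k=F_k-h_k\ \ (|k|<L),\qquad a_k=h_k-h_{k-1}\ \ (k\in I).$$
Extend $r$ and $a$ by zero. The minimum of (3) is $\Phi=\Phi_1+\Phi_2$, where
$$\Phi_1=\mathbb E\Big\|\sum_k a_k(e'_k)\Big\|,\qquad \Phi_2=\tfrac12\sum_k\mathbb E|r_k(e)|^2 .$$

The next lemma, also proved in Appendix B, says that reflection loses only a constant factor.

**Lemma 4.** $\mathbb E\,\mathrm{cost}(RFC)\le\alpha T+3\,\mathbb E\,OPT(y)+6L\Phi$.

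The main step compares $\Phi$ with the offline optimum, which may depend on the noise in an arbitrary nonlinear way.

**Lemma 5.** $L\Phi\le C\kappa\,\mathbb E\,OPT(\xi)$.

Subtracting optimal paths gives $OPT(\xi)\le2\,OPT(y)+2\,OPT(\hat y)$. Jensen's inequality gives $OPT(\hat y)\le\mathbb E\,OPT(y)$. Thus Lemmas 4 and 5 prove that RFC is $C\kappa$-competitive.

One would like to prove Lemma 5 by taking the Hájek projection of the offline path. However, movement is an $L_1$ cost, and the projection is unbounded on $L_1$ even for scalars. We instead build a dual solution and project it onto a dual ball. The following lemma, proved in Appendix B, controls the resulting loss using only finite variance.

**Lemma 6.** *Let $v=\sum_sX_s$ be a finite sum, where $X_s$ is a centered square-integrable function of $e_s$.*

*(a) If $W\ge0$ and $\mathbb E[W^2\mid e_s]\le\delta^2$ for every $s$, then $\mathbb E[W\|v\|]\le C\delta\,\mathbb E\|v\|$.*

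*(b) If $\mathbb P(A\mid e_s)\le p$ for every $s$, then $\mathbb E[|v|^2\mathbf 1_A]\le(p+\sqrt{2p})\,\mathbb E|v|^2$.*

*Proof of Lemma 5.* We proceed in four steps.

**The multipliers.** The subgradients of $V\mapsto\mathbb E\|V\|$ on $L_2$ are the $\zeta$ with $\|\zeta\|_*\le1$ and $\mathbb E\langle\zeta,V\rangle=\mathbb E\|V\|$. Optimality in (3) provides such a $\zeta$, for $V=\sum_k a_k(e'_k)$, with the following property. Define $\ell_k(e'_k)=\mathbb E[\zeta\mid e'_k]-\mathbb E\zeta$ for $k\in I$, and $\ell_k=0$ otherwise. Then
$$r_k=\ell_k-\ell_{k+1}\quad(k\in\mathbb Z),\qquad\sum_k\mathbb E\langle\ell_k(e),a_k(e)\rangle=\Phi_1.$$

For $t\in\mathbb Z$ set
$$\lambda_t=\sum_{s=1}^L\ell_{t-s}(e_s),\qquad v_t=\sum_{s=1}^La_{t-s}(e_s),\qquad q_t=\lambda_t-\lambda_{t+1}=\sum_{s=1}^Lr_{t-s}(e_s).$$
The vector $\lambda_t$ vanishes unless $3-L\le t\le2L-1$. This range has at most $3L$ elements and ends by time $T$.

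Deleting independent centered terms from a sum cannot increase its expected norm. This fact and independence give
$$\mathbb E\|v_t\|\le\Phi_1,\qquad\sum_t\mathbb E\langle\lambda_t,v_t\rangle=L\Phi_1,\qquad\sum_t\mathbb E|q_t|^2=2L\Phi_2.\tag{4}$$

**Concentration.** We use Talagrand's inequality in a form that follows from [17, Theorem 1.1]. Let $S$ be a sum of independent centered vectors of norm at most $b$ in a normed space. Suppose $\mathrm{Var}\,\varphi(S)\le\sigma^2$ for all functionals $\varphi$ of norm one. Then
$$\mathbb P\big(\|S\|>2\,\mathbb E\|S\|+4(\sigma+b)u\big)\le e^{-u}\qquad(u\ge1).$$

Apply this in the dual norm to $\lambda_t$ with its $s$-th term removed. That sum is distributed as part of the Hájek projection of $\zeta$. Hence its expected norm is at most $\kappa$, and we may take $b=2$ and, by Bessel's inequality, $\sigma=1$. The removed term has norm at most $2\le2\kappa$, so
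$$\mathbb P(\|\lambda_t\|_*>x\mid e_s)\le e^{-x/16}\qquad(x\ge16\kappa).$$

Let $\rho=C_0\kappa$, $A_t=\{\|\lambda_t\|_*>\rho\}$ and $W_t=2\|\lambda_t\|_*\mathbf 1_{A_t}$. A large universal $C_0$ makes $\mathbb E[W_t^2\mid e_s]$ and $\mathbb P(A_t\mid e_s)$ as small as we wish. By Lemma 6 we can therefore ensure
$$\mathbb E[W_t\|v_t\|]\le\tfrac16\mathbb E\|v_t\|,\qquad\mathbb E\big[|q_t|^2\mathbf 1_{A_t\cup A_{t+1}}\big]\le\tfrac12\mathbb E|q_t|^2.\tag{5}$$

**Weak duality.** Let $\mu_t$ be the point of $\{\|\cdot\|_*\le\rho\}$ nearest to $\lambda_t$ in the norm $|\cdot|$. Put $\tilde q_t=\mu_t-\mu_{t+1}$. Take any path $x$, and extend $x$ and $\xi$ by zero to $t\le0$. Since $\mu_t=0$ for $t>T$, summation by parts gives
$$\sum_t\langle\mu_t,\xi_t-\xi_{t-1}\rangle=\sum_t\langle\mu_t,x_t-x_{t-1}\rangle+\sum_t\langle\tilde q_t,\xi_t-x_t\rangle\le\rho\,\mathrm{cost}(x;\xi)+\tfrac12\sum_t|\tilde q_t|^2.$$

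The vector $\mu_t$ depends only on those $e_s$ with $s\le L$ and $t-s\in I$. For $k\in I$ we have $F_k-F_{k-1}=a_k+r_k-r_{k-1}$. Terms involving any other $e_s$ are centered and independent of $\mu_t$. Therefore
$$\mathbb E\langle\mu_t,\xi_t-\xi_{t-1}\rangle=\mathbb E\langle\mu_t,v_t+q_t-q_{t-1}\rangle.$$
Summing by parts once more yields
$$\rho\,\mathbb E\,OPT(\xi)\ge\sum_t\mathbb E\langle\mu_t,v_t\rangle+\sum_t\mathbb E\big[\langle\tilde q_t,q_t\rangle-\tfrac12|\tilde q_t|^2\big].\tag{6}$$

**The loss due to projection.** We have $\|\lambda_t-\mu_t\|_*\le W_t$. By (4) and (5), the first sum in (6) is at least $L\Phi_1-3L\Phi_1/6=L\Phi_1/2$.

Projection onto a convex set is firmly nonexpansive, so $\langle\tilde q_t,q_t\rangle\ge|\tilde q_t|^2$. The bracket in (6) is thus nonnegative, and it equals $\frac12|q_t|^2$ outside $A_t\cup A_{t+1}$. By (4) and (5), the second sum is at least $L\Phi_2/2$. Hence $L\Phi\le2\rho\,\mathbb E\,OPT(\xi)$. ∎

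*The Gaussian case of Theorem 2.* For linear RFC, Lemma 4 is unchanged. In the proof of Lemma 5, $\ell_k$ becomes the orthogonal projection of $\zeta$ onto linear functions of $e'_k$, and only (5) needs a new argument.

Now $\|\lambda_t\|_*$ is the largest absolute value of $n$ centered Gaussians, each of variance at most one by Bessel's inequality. Taking $\rho=C_0\sqrt{\log 2n}$ makes $\mathbb EW_t^2$ and $\mathbb P(A_t)$ as small as we wish. The Gaussian vectors $v_t$ and $q_t$ satisfy
$$\mathbb E\|v_t\|^2\le\tfrac\pi2(\mathbb E\|v_t\|)^2,\qquad\mathbb E|q_t|^4\le3(\mathbb E|q_t|^2)^2.$$
So (5) follows from Cauchy–Schwarz. ∎

## 6. Norms with a Dimension-Free Ratio

A Banach space *contains $\ell_1^n$ uniformly* if, for every $n$, it has a subspace 2-isomorphic to $\ell_1^n$. By Pisier's theorem [16], the spaces that do not are exactly the K-convex ones.

**Theorem 7.** *For a real Banach space $X$, the ratios $\mathrm{CR}(E)$ of its finite-dimensional subspaces are bounded if and only if $X$ is K-convex. Moreover, $\sup_n\mathrm{CR}(\ell_p^n)<\infty$ if and only if $1<p<\infty$.*

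The proof shows that RFC attains a dimension-free ratio whenever any algorithm does. The lower bound needs only random-walk targets.

### Proof of Theorem 7

Sufficiency follows from Theorem 2 and a standard consequence of [16], derived in Appendix C.

**Lemma 8.** *If $X$ is K-convex, then $\kappa$ is bounded over its finite-dimensional subspaces.*

For necessity we show that $\mathrm{CR}(\ell_1^n)$ and $\mathrm{CR}(\ell_\infty^n)$ are unbounded on instances with $\alpha=0$. This suffices, because distorting the norm by a factor of two changes such a ratio by at most that factor.

A *system* consists of a finite set $\Theta$, finitely valued i.i.d. inputs $\omega_t$, an update map $\Gamma(\theta,\omega)\in\Theta$, and vectors $Y(\omega)\in\mathbb R^\Theta$. Its generator is
$$\mathcal Lu(\theta)=\mathbb E\,u(\Gamma(\theta,\omega))-u(\theta).$$
Call a Euclidean norm $|\cdot|$ on $\mathbb R^\Theta$ *admissible* if it dominates $\|\cdot\|_\infty$. For random $u$, write $[u]=(\mathbb E|u|^2)^{1/2}$. The next lemma is proved in Appendix C.

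**Lemma 9.** *For every integer $J\ge0$ and every $\epsilon>0$, there are a system, an admissible norm, and uniformly bounded random vectors $u_0=0,u_1,\dots$ in $\mathbb R^\Theta$, depending on the whole input sequence, with the following properties. Put $Z_t=Y(\omega_t)-u_t+u_{t-1}$. For all $\theta$ and $t$:*

*(a) $\mathbb E\,Y(\omega)(\Gamma(\theta,\omega))=J$;*

*(b) $\mathbb E(\|Z_t\|_\infty-1)_+\le\epsilon$;*

*(c) $[\mathcal Lu_t]\le\epsilon$ and $[\mathcal LY(\omega)]\le\epsilon$.*

Property (a) will force online algorithms to pay about $J$ per round. Properties (b) and (c) describe a cheap offline path.

**The instance.** Take $\epsilon=1$. Choose $\tau>0$ with $\tau|u_t|^2\le\frac12$ for all $t$, and a horizon $T\ge1/\tau$. Choose a matrix $R$ with
$$\|Rv\|_2^2=|\mathcal Lv|^2+\tau|v|^2.$$
Let the columns of $A$ be all $n=2^{|\Theta|}$ sign vectors in $\mathbb R^\Theta$. Then $\|Ax\|_\infty\le\|x\|_1$, and each $z$ has a preimage of one-norm $\|z\|_\infty$.

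Set $\beta=1$, $K=RA$ and $y_t=R\sum_{s\le t}Y(\omega_s)$. Reveal $\omega_t$ before $x_t$ is chosen. After inserting an initial round with target zero, this has the form (2) with $f(0)=0$ and $f(k)=I$ for $k\ge1$, the mean being placed in $\hat y$. By the triangle inequality, the extra round does not help an algorithm.

**The offline cost.** In round $t$, move by a least-norm preimage of $Z_t$. Then $y_t-Kx_t=Ru_t$, and the expected cost per round is at most $2+\frac12+\frac14<3$.

**The online cost.** Consider any algorithm of finite expected cost, possibly randomized. Let $v_t=\sum_{s\le t}Y(\omega_s)-Ax_t$, and run the chain $\theta_t=\Gamma(\theta_{t-1},\omega_t)$ from any $\theta_0$. Then
$$\|x_t-x_{t-1}\|_1\ge\big(Y(\omega_t)-v_t+v_{t-1}\big)(\theta_t).$$
The pair $(v_{t-1},\theta_{t-1})$ is independent of $\omega_t$. So (a) and telescoping give
$$\mathbb E\sum_t\|x_t-x_{t-1}\|_1\ge JT+\sum_{t<T}\mathbb E\,\mathcal Lv_t(\theta_t)-\mathbb E\,v_T(\theta_T).$$
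By admissibility,
$$\tfrac12|\mathcal Lv|^2+\mathcal Lv(\theta)\ge-\tfrac12,\qquad\tfrac\tau2|v|^2-v(\theta)\ge-\tfrac1{2\tau}.$$
Adding the tracking costs, the expected total is at least $(J-1)T$.

To give $K$ full column rank, append the rows of a small multiple of the identity, with target zero. This cannot lower the online cost, and it keeps the offline cost below $3T$. Thus $\mathrm{CR}(\ell_1^n)\ge(J-1)/3$. Taking $A=I$ gives the same bound for $\ell_\infty^{|\Theta|}$. ∎

The lower bound also holds under the normalization of [1], where $f(0)=I$ and the covariance is positive definite. Use noise $\eta(e_s+\eta\gamma_s)$ with independent standard Gaussians $\gamma_s$, and $f(k)=I/\eta$ for $k\ge1$. As $\eta\to0$, the targets converge in $L_2$ and $\alpha\to0$.

## 7. Concluding Remarks

Colored noise makes high-dimensional tracking far easier than it is in the worst case, although the forecast and the correlations remain adversarial. The reason is that identically distributed noise terms can be interchanged, so anticipation can be traded for a delayed correction.

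The exact growth of $\mathrm{CR}(\ell_1^n)$ remains open. We prove that it is unbounded and $O(\log n/\log\log n)$, and our lower-bound construction is far from matching that rate. It would also be useful to obtain Theorem 2 without knowing the noise law.

## Appendix A. Proofs for Section 3

### A.1 Proof of Theorem 1

We realize the hyperplane constructions of [5, 6] with one fixed quadratic by separating time scales. Let $H$ be a $\pm1$ Hadamard matrix for $\ell_1$, and the identity for $\ell_2$. In both cases
$$\|Hx\|_\infty\le\|x\|\le\|Hx\|_2.$$

Set $s_1=1$, $m_i=n(s_i+w)$, $s_{i+1}=s_i+w+m_i$ and $T=s_{n+1}$. Take $\beta=1$ and $K=\mathrm{diag}(\sqrt{2/m_i})\,H$. Let $f(k)=I$ for $k>w$ and $f(k)=0$ otherwise.

Let $\gamma$ be standard Gaussian in $\mathbb R^n$. For $i\le n$, the noise at time $s_i$ is $\sqrt{2/m_i}\,\gamma_i$ in coordinate $i$. All other noise is zero.

The constant path $H^{-1}\gamma$ has expected cost at most $\sqrt n+\sum_i(s_i+w)/m_i=\sqrt n+1$.

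For an online algorithm, put $D_i=|\gamma_i-(Hx_{s_i})_i|$. Since $x_{s_i}$ is independent of $\gamma_i$, we have $\mathbb ED_i\ge\sqrt{2/\pi}>3/4$. Suppose the algorithm moves a total distance $b$ during rounds $s_i+1,\dots,s_{i+1}$. In the last $m_i$ of these rounds, $|\gamma_i-(Hx_t)_i|\ge D_i-b$. Its cost in this phase is therefore at least
$$b+(D_i-b)_+^2\ge D_i-\tfrac14.$$
The expected total is at least $n/2$, and the ratio is at least $\sqrt n/4$. ∎

## Appendix B. Proofs for Section 5

### B.1 Proof of Lemma 3

The Euclidean case is Bessel's inequality.

For the one-norm, each coordinate $S_i$ of the Hájek projection is a sum of independent centered terms bounded by 2, with total variance at most 1. Bennett's estimate gives $\mathbb Ee^{\pm uS_i}\le\exp(e^{2u}/4)$ for $u>0$. Hence
$$\mathbb E\max_i|S_i|\le\big(\log 2n+e^{2u}/4\big)/u.$$
Take $u=\frac12\log\log n$ for $n\ge16$, and $u=1$ otherwise.

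For a general norm we adapt Pisier's bound on the Rademacher projection; see [15, Chapter 2]. Write the Hoeffding decomposition $\zeta=\sum_j\zeta_j$ by degree, so that $\zeta_1$ is the Hájek projection. We work in $L_2$ with values in the dual space.

For $0\le u\le1$, the sum $\sum_ju^j\zeta_j$ is an average of conditional expectations of $\zeta$, so it has norm at most 1. By John's theorem and orthogonality, each $\zeta_j$ has norm at most $\sqrt n$. With $D=\lceil\log_2 2n\rceil$, the polynomial $\sum_{j\le D}u^j\zeta_j$ therefore has norm at most 2 on $[0,\frac12]$. Markov's polynomial inequality bounds its derivative at zero, which is $\zeta_1$, by $8D^2$. ∎

### B.2 Proof of Lemma 4

By conditional Jensen, $\mathbb E\,\mathrm{cost}(p^\tau;y_{\cdot|\tau})\le\mathbb E\,OPT(y)$ for both values of $\tau$.

For $k\ge1$ we have $r_{-k}=-h_{-k}$. In the half that starts after time $\tau$, this gives
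$$y_t-x_t=F_0(e_t)+(y_{t|\tau}-p_t^\tau)+\sum_{k=1}^{t-\tau-1}(r_k-r_{-k})(e_{t-k}).$$
These terms are orthogonal in $L_2$. The expected tracking cost in round $t$ is thus at most that of the plan plus $\alpha+2\Phi_2$.

Within a half, the feedback term has increment
$$\sum_{k=1}^{t-\tau-1}(a_k+a_{1-k})(e_{t-k}).$$
Because the noise terms are identically distributed, each of the two sums here is distributed as part of $\sum_ka_k(e'_k)$. The increment therefore has expected norm at most $2\Phi_1$.

We bound the move from $x_L$ to $x_{L+1}=p^L_{L+1}$ by passing through the origin. The outward leg is covered by the first $L+1$ moves of $p^L$. The inward leg is at most the total movement in the first half, whose expectation is at most $\mathbb E\,OPT(y)+2L\Phi_1$.

Since $T\le2L$, the total is at most $\alpha T+3\,\mathbb E\,OPT(y)+6L\Phi_1+4L\Phi_2$. ∎

### B.3 Proof of Lemma 6

(a) Let $M=\mathbb E\|v\|$, which we may assume positive. Symmetrization with random signs $\varepsilon_s$ gives
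$$\mathbb E\max_s\|X_s\|\le\mathbb E\Big\|\sum_s\varepsilon_sX_s\Big\|\le2M.$$
So with probability at least $\frac12$, no term exceeds $4M$ in norm.

Put $X''_s=X_s\mathbf 1\{\|X_s\|>4M\}$. Restricting the maximum to the disjoint events on which exactly one term is large gives $\frac12\sum_s\mathbb E\|X''_s\|\le2M$.

Let $v''=\sum_s(X''_s-\mathbb EX''_s)$ and $v'=v-v''$. Conditioning on $e_s$ term by term gives $\mathbb E[W\|v''\|]\le8\delta M$.

The summands of $v'$ are independent, centered and bounded by $b=8M$, and $\mathbb E\|v'\|\le9M$. For such sums, the Hoffmann-Jørgensen inequality [18, Chapter 6] states that $(\mathbb E\|v'\|^2)^{1/2}\le C(\mathbb E\|v'\|+b)$. Cauchy–Schwarz now gives $\mathbb E[W\|v'\|]\le C\delta M$.

(b) Write $|v|^2=\sum_s|X_s|^2+O$, where $O=\sum_{s\ne s'}\langle X_s,X_{s'}\rangle$. On $A$, the diagonal contributes at most $p\,\mathbb E|v|^2$. By independence,
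$$\mathbb EO^2=2\sum_{s\ne s'}\mathbb E\langle X_s,X_{s'}\rangle^2\le2(\mathbb E|v|^2)^2.$$
Hence $\mathbb E[O\mathbf 1_A]\le\sqrt{2p}\,\mathbb E|v|^2$. ∎

## Appendix C. Proofs for Section 6

### C.1 Proof of Lemma 8

Pisier [16] proves the following for K-convex $X$, which we complexify. A continuous convolution semigroup of symmetric probability measures on a compact abelian group $G$ extends to a holomorphic semigroup $S_z$ on $L_2(G;X)$, defined in a sector around the positive axis.

Take $G=\mathbb T^{\mathbb N}$, with measures $\bigotimes_k\big(e^{-t}\delta_0+(1-e^{-t})\,\mathrm{Haar}\big)$. For a function $\zeta$ of finitely many coordinates, $S_z\zeta=\sum_je^{-jz}\zeta_j$. For large $a$, the segment $a+i[-\pi,\pi]$ lies in the sector, and
$$\zeta_1=\frac1{2\pi}\int_{-\pi}^{\pi}e^{a+ib}S_{a+ib}\zeta\,db.$$

So the Hájek projection is bounded on $L_2(G;E)$, uniformly over finite-dimensional $E\subset X$. It is self-adjoint, so the same bound holds on $L_2(G;E^*)$. Finally, any finite independent family of random vectors can be realized on the coordinates of $G$. ∎

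### C.2 Proof of Lemma 9

We induct on $J$. Each step adds a faster chain and hides the old movement in coordinates that the new movement is not using. The next lemma supplies the faster chain.

**Lemma 10.** *For every integer $q\ge1$ and every $\eta>0$, there are integers $N$ and $B$, a finite set $\Pi$, and an update map $\Gamma_\Pi$ driven by uniform symbols in $[N]$, with generator $\mathcal L_\Pi$. There are also an admissible norm on $\mathbb R^\Pi$ and functions $S_b$ and $G_{\mathbf b,i}$ on $\Pi$, for $b\in[N]$, $\mathbf b\in[N]^B$ and $i\le B$, such that:*

1. *$S_b(\Gamma_\Pi(\pi,b))=1$ for all $\pi$, and $0\le S_{b_i}\le G_{\mathbf b,i}\le1$;*
2. *$\bar G_{\mathbf b}=\frac1B\sum_iG_{\mathbf b,i}$ satisfies $\mathbb E\|\bar G_{\mathbf b}\|_\infty\le4/q$ for uniform $\mathbf b$;*
3. *$|\mathbf 1|\le2$, $|\mathcal L_\Pi S_b|\le\eta$ and $|\mathcal L_\Pi G_{\mathbf b,i}|\le\eta/B$.*

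*Proof.* We choose integers $D_0,D_1,\dots,D_q,N$ in this order, each sufficiently large, with $D_j\ge2D_{j-1}$. Put $B=qD_0$.

A state is a stack $\pi\in[N]^{2D_q}$, whose top is position 0. An update pushes the new symbol and drops the bottom one. Let $d_b(\pi)$ be the first position holding $b$, or $\infty$ if there is none.

Let $I^j_{\mathbf b,i}$ indicate that fewer than $2D_0$ of the $2D_{j-1}$ positions directly above $d_{b_i}$ hold a symbol of $\mathbf b$. Positions that do not exist are ignored. With $\chi(x)=\min(1,(2-x)_+)$, define
$$S_b=\chi(d_b/D_0),\qquad G^j_{\mathbf b,i}=\chi(d_{b_i}/D_j)\,I^j_{\mathbf b,i},\qquad G_{\mathbf b,i}=\frac1q\sum_{j=1}^qG^j_{\mathbf b,i}.$$

*Property 1.* Pushing $b$ makes $d_b=0$. If $S_{b_i}>0$, then $d_{b_i}<2D_0$, so every $I^j_{\mathbf b,i}$ equals 1. The inequality follows because $\chi$ is nonincreasing.

*Property 2.* Suppose the $b_i$ are distinct. Among those with $d_{b_i}<2D_{j-1}$, only the topmost $2D_0$ can have $I^j_{\mathbf b,i}=1$. Thus
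$$\sum_iG^j_{\mathbf b,i}\le2D_0+\#\{i:2D_{j-1}\le d_{b_i}<2D_j\}.$$
These depth ranges are disjoint. Averaging over $j$ gives $\bar G_{\mathbf b}\le(2D_0+B/q)/B=3/q$. A repeated symbol has probability at most $B^2/N\le1/q$.

*Property 3.* We use the factorization norm $\gamma_2$. For a finite family of functions $g$, it is the least $c$ such that $g(\pi)=\langle a_g,v_\pi\rangle$ for Euclidean vectors with $\|a_g\|_2\le c$ and $\|v_\pi\|_2\le1$. It obeys the triangle inequality.

Consider functions of a string $\sigma\in[N]^k$, indexed by $(\mathbf b,i)$. Suppose each is bounded by 1 and depends only on the bits $\mathbf 1\{\sigma_p=b_l\}$. We claim that
$$\gamma_2\le3^{kB},\quad\text{whatever }N\text{ is}.\tag{7}$$
Expand each function in monomials in these $kB$ bits. A monomial of degree $r$ has coefficient at most $2^r$ in absolute value. For each $\mathbf b$, the monomial either vanishes or tests whether a fixed set of positions carries a given string. It therefore has $\gamma_2\le1$, and summing proves (7).

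Let $\Delta$ denote the change caused by pushing a symbol outside $\mathbf b$. Then
$$\Delta G^j_{\mathbf b,i}=-D_j^{-1}\,\mathbf 1\{D_j\le d_{b_i}<2D_j\}\,I^j_{\mathbf b,i}.$$
Let $\sigma(\pi,b)$ be the string of $2D_{j-1}$ symbols directly above $d_b$. Use (7) to write $I^j_{\mathbf b,i}=\langle a_{\mathbf b},v_{\sigma(\pi,b_i)}\rangle$. With $\delta_b$ the standard basis of $\mathbb R^N$,
$$\Delta G^j_{\mathbf b,i}(\pi)=-\Big\langle\delta_{b_i}\otimes a_{\mathbf b},\ \frac1{D_j}\sum_{b:\,D_j\le d_b<2D_j}\delta_b\otimes v_{\sigma(\pi,b)}\Big\rangle.$$
The sum has at most $D_j$ terms, and they are orthogonal. Hence this family has $\gamma_2\le3^{2D_{j-1}B}/\sqrt{D_j}$. In the same way, the family $\Delta S_{b_i}$ has $\gamma_2\le1/\sqrt{D_0}$.

Replacing $\Delta$ by $\mathcal L_\Pi$ adds functions of the same equality bits, bounded by $B/N$. By (7), their $\gamma_2$ norm tends to zero as $N\to\infty$.

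Our order of choices therefore makes the three families $\{\mathbf 1\}$, $\{\mathcal L_\Pi S_b\}$ and $\{\mathcal L_\Pi G_{\mathbf b,i}\}$ have $\gamma_2$ at most $1$, $\eta/2$ and $\eta/(2B)$ respectively. Let $v^1_\pi,v^2_\pi,v^3_\pi$ be their column vectors, and put $v_\pi=\frac12(v^1_\pi,v^2_\pi,v^3_\pi,\delta_\pi)$. The Euclidean norm
$$|g|=\min\{\|a\|_2:\ g(\pi)=\langle a,v_\pi\rangle\text{ for all }\pi\}$$
is admissible and has property 3. ∎

*Proof of Lemma 9.* For $J=0$, take $Y=0$ and $u_t=0$.

To pass from $J$ to $J+1$ with tolerance $\epsilon$, make the following choices in order:

- a large integer $H$;
- a system for $J$ with tolerance $H^{-2}$;
- a small $\eta$;
- the chain of Lemma 10 for $q=H$ and this $\eta$;
- a large multiple $M$ of $B$.

**The new system.** The state space is $\Theta\times\Pi$. It carries the Hilbert tensor norm, which is admissible. An input is an independent triple $(\iota,\omega,b)$, where $\iota$ is Bernoulli with mean $1/M$.

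The symbol $b$ always updates $\pi$. The input $\omega$ updates $\theta$ only when $\iota=1$, and we call such a round an *event*. Set
$$Y'=M\iota\,Y(\omega)\otimes\mathbf 1+\mathbf 1\otimes S_b.$$
Then (a) holds with value $J+1$. Writing $P_\Pi=I+\mathcal L_\Pi$, the new generator is
$$\mathcal L'=I\otimes\mathcal L_\Pi+M^{-1}\mathcal L\otimes P_\Pi.$$

**Slowing the old path.** The inputs $\omega$ at successive events are i.i.d. and independent of the sequences $\iota$ and $b$. Let $Y_k,u_k,Z_k$ be the old quantities for these inputs.

Divide time into frames of $HM$ rounds. Suppose the frame of $t$ contains the events $k_0<k\le k_1$, and let $\nu=k_1-k_0$. Define
$$\bar Z_t=\frac1H\sum_{k_0<k\le k_1}Z_k,\qquad\bar u_t=\sum_{s\le t}\big(M\iota_sY(\omega_s)-\bar Z_s\big).$$
If $t$ lies a fraction $\phi$ of the way through its frame, telescoping gives
$$\bar u_t/M=(1-\phi)u_{k_0}+\phi u_{k_1}+\sum_{k_0<k\le k_1}c_kY_k.$$
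Here $|c_k|\le1$, and the $c_k$ depend only on $\iota$.

Now condition on $\iota$, and use $\mathbb E\nu=H$ and $\mathrm{Var}\,\nu\le H$. This gives
$$[\mathcal L\bar u_t]/M\le(H+2)/H^2,\qquad\mathbb E(\|\bar Z_t\|_\infty-1)_+\le H^{-1/2}+H^{-2}.\tag{8}$$
Also, $[\bar Z_t]$ and $[\mathcal L\bar Z_t]$ are bounded by a constant $Q$ that depends only on the old system.

**Hiding the old path.** Divide each frame into blocks of $B$ rounds. If $t$ is the $i$-th round of a block with symbols $\mathbf b$, put
$$U_t=\sum_{l\le i}(G_{\mathbf b,l}-\bar G_{\mathbf b}),\qquad u'_t=\bar u_t\otimes\mathbf 1+\bar Z_t\otimes U_t.$$
With $u'_0=0$, these vectors are uniformly bounded. Since $\bar Z_t$ is constant on each block and $U_t$ vanishes at its end,
$$Z'_t=\mathbf 1\otimes S_{b_i}+\bar Z_t\otimes(\mathbf 1-G_{\mathbf b,i}+\bar G_{\mathbf b}).$$
Property 1 of Lemma 10 gives
$$\|Z'_t\|_\infty\le\max(1,\|\bar Z_t\|_\infty)+\|\bar Z_t\|_\infty\|\bar G_{\mathbf b}\|_\infty.$$
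By independence, property 2 and (8), we obtain $\mathbb E(\|Z'_t\|_\infty-1)_+\le2H^{-1/2}+12/H$. This proves (b) for large $H$.

Finally,
$$\mathcal L'u'_t=M^{-1}\mathcal L\bar u_t\otimes\mathbf 1+\bar Z_t\otimes\mathcal L_\Pi U_t+M^{-1}\mathcal L\bar Z_t\otimes P_\Pi U_t,$$
$$\mathcal L'Y'=\iota\,\mathcal LY\otimes\mathbf 1+\mathbf 1\otimes\mathcal L_\Pi S_b.$$
By property 3 and (8),
$$[\mathcal L'u'_t]\le\frac{2(H+2)}{H^2}+2Q\eta+\frac{Q\sup|P_\Pi U_t|}{M},\qquad[\mathcal L'Y']\le\frac2{H^2}+|\mathbf 1_\Theta|\,\eta.$$
The supremum is finite and does not depend on $M$. Our order of choices makes both bounds at most $\epsilon$, which proves (c). ∎
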